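# The Price of Self-calibrating Probability Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Venn probability machines are calibrated under the assumption of randomness (i.i.d. examples), but they output sets of probabilities, and their guarantee covers only tests that ignore the order of the data. We study randomized forecasters that output one probability measure per step. They face every betting test that sees the forecasts and labels, though not the objects, including tests that know the true distribution. The *price* of a forecaster is the largest expected factor by which such a test can multiply its capital in $N$ steps.

For binary labels and any Borel object space we construct a forecaster that is consistent for every distribution and has price $O(\sqrt N)$, which is optimal even without objects. If the marginal distribution of the labels is known, the price drops to $1+\alpha$, for any given $\alpha>0$ and all $N$. When the objects are informative, the forecaster matches the $L^1$ error of any learning algorithm trained on a fixed fraction of the data, up to a distribution-dependent factor and an added term $O(n^{-1/3}\log n)$. At a uniformly bounded price the exponent $1/3$ cannot be improved.

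For $K$ labels and at least $K$ possible objects, we consider forecasters that are consistent whenever all labels have positive probability. We prove that the best worst-case growth exponent of their price is exactly $\frac12(\lfloor (K+1)^2/4\rfloor-1)$.

## 1 Introduction

In on-line probability forecasting, Forecaster sees an object $x_n$, announces a probability measure $p_n$ for its label, and then learns the label $y_n$. The forecasts should be reliable, so that the labels look as if they had been drawn from them. They should also have good resolution, so that $p_n$ approaches the true conditional distribution of $y_n$ given $x_n$. This section is informal, and labels are binary until its last paragraph.

Vovk, Shafer and Nouretdinov [1] showed that for i.i.d. examples reliability can be made automatic without losing asymptotic resolution. Their Venn probability machines need two concessions: Forecaster outputs several probabilities, and the martingales that test him are invariant under permutations. The second concession excludes most sequential tests, for instance a bet whose direction depends on the last ten forecast errors. The theory of confidence machines [2], which [1] carries over to probabilities, has no such restriction, since their errors are independent.

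We ask what happens when both concessions are withdrawn. Some cost is unavoidable. With no objects at all, Forecaster is learning the bias of a coin, and a test that knows the bias can gain a factor of order $\sqrt N$ [4]. A histogram with $m$ cells learns $m$ coins, which suggests a factor of about $N^{m/2}$, and consistency needs $m\to\infty$.

We show that one coin is all that has to be paid for. Forecaster can learn an arbitrary conditional probability function, at nearly the speed of any given algorithm, and concede to all tests essentially only what he concedes in estimating the overall frequency of 1s. If that frequency is known, he concedes an arbitrarily small amount over the whole infinite sequence.

With more labels there is one further cost, that of learning the affine subspace spanned by the conditional distributions. We determine its exponent in §5. Proofs are in the appendix.

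## 2 Probability forecasting and the price of calibration

The object space $\mathbf X$ is a Borel space, and the label space $\mathbf Y$ has $K\ge2$ elements. The examples $(x_n,y_n)$ are independent with distribution $Q$. We write $\theta$ for the distribution of the label, $Q_y$ for that of the object given label $y$, and $\eta(x)\in\mathcal P(\mathbf Y)$ for that of the label given object $x$.

A *forecaster* $F$ computes $p_n\in\mathcal P(\mathbf Y)$ measurably from the earlier examples, $x_n$, and private random numbers. It is *consistent* for $Q$ if $\mathbb E\|p_n-\eta(x_n)\|_1\to0$.

A *game martingale* is a nonnegative measurable function $M$ of finite sequences $h=(p_1,y_1,\dots,p_n,y_n)$ that equals 1 on the empty sequence and satisfies
$$M(h)=\sum_y p(y)\,M(h,p,y)\quad\text{for all }h,p.$$
Let $M_n$ be its value after $n$ steps. The *price* of $F$ is
$$C_N(F,Q):=\sup_M\mathbb E\,M_N .$$
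The test $M$ may depend on $F$ and $Q$. Taking conditional expectations shows that $C_N\le C$ if and only if every $M_N$ is at most $C$ times the final value of a nonnegative martingale that starts from 1 under the true distribution. For $C=1$ this is the form that $N$-calibration takes in [1].

We make two changes to that definition. We drop permutation invariance. We also hide the objects from $M$, as in Dawid's prequential approach [3]. The second change is needed for Venn machines too. If $x_n=y_n$ is a fair bit, the invariant martingale $\prod_n(1+\mathbf 1\{y_n=x_n\}-p_n(x_n))$ grows exponentially against the Venn machine with one group.

A *label forecaster* $f$ computes $f_n\in\mathcal P(\mathbf Y)$ from $y_1,\dots,y_{n-1}$ alone. The Krichevsky–Trofimov (KT) forecaster [5] adds $1/2$ to each label count and normalizes. It satisfies
$$\prod_{n\le N}\frac{\theta(y_n)}{f_n(y_n)}\le a_KN^{(K-1)/2}\tag{1}$$
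for all $\theta$ and all label sequences, where $a_K$ is a constant and $a_2=2$ [6, 7].

## 3 Self-calibrating single probabilities

Fix $\alpha\in(0,1]$, a label forecaster $f$, and a *learner* that maps training sets to functions $\hat\eta:\mathbf X\to\mathcal P(\mathbf Y)$.

Suppose $\mathbf X$ is divided into $m$ cells. The *matrix* of a labelled sample is the $K\times m$ matrix whose row $y$ gives the cell frequencies among the objects labelled $y$. Put
$$\rho(A,B):=\max_{y,c}\bigl|\sqrt{A(y,c)}-\sqrt{B(y,c)}\bigr|.$$
The norm $\|R\|$ of a matrix is its largest absolute row sum.

The *pool machine* works in *runs*. Each run counts time from 1 and keeps a *pool* of $K$ lists of objects, one per label, initially empty. For $T=1,2,4,\dots$, *epoch* $T$ consists of steps $T,\dots,2T-1$ of the run. It starts with three operations.

1. Each object in the pool independently moves to the epoch's *training set*, moves to its *pilot*, or stays, each with probability $1/3$. Objects keep their labels.

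2. The learner receives the training set in random order and returns $\hat\eta$. Divide $[0,1]$ into $g:=\lfloor T^{1/(K+1)}\rfloor$ equal intervals. The cell $c(x)$ records which intervals contain the first $K-1$ coordinates of $\hat\eta(x)$, so that $m=g^{K-1}\le T$.

3. Let $L$ be the smallest count of any label in the pilot or in the remaining pool, and let $\hat A$ be the matrix of the pilot. Set
$$\lambda:=\lceil\ln(100KT^4/\alpha)\rceil,\qquad b:=\lfloor L/\lambda\rfloor,\qquad \delta:=\sqrt{\lambda/b}.$$
Choose $R$ of smallest norm with $\hat AR=I$, and set
$$u(s):=8\delta\Bigl(\sum_y\hat A(y,s)\Bigr)^{1/2}+16\delta^2,\qquad v(s):=2\|R\|u(s),\qquad \varepsilon:=\sum_{s=1}^m v(s).$$
If $b=0$, or $R$ does not exist, or $\varepsilon>1/2$, the epoch is *silent*. Otherwise its *channel* is the stochastic matrix
$$W(y,s):=(1-\varepsilon)\hat A(y,s)+v(s).$$

In a silent epoch the machine outputs $p_n=f_n$. In any other epoch each step goes as follows.

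4. If the matrix of the pool is at $\rho$-distance more than $2\delta$ from $\hat A$, the run ends, and the present step becomes the first step of a new run.

5. Otherwise, for $j=1,\dots,\lambda$, let $A_j$ be the matrix of the $j$th blocks of $b$ consecutive objects in the $K$ lists. Put $E_j:=A_j-\hat A$ if $\rho(A_j,\hat A)\le4\delta$, and $E_j:=0$ if not. Define
$$G_0:=I,\qquad G_j:=-RE_jG_{j-1},\qquad \pi(c,s):=v(s)+(1-\varepsilon)\sum_{j=0}^{\lambda}G_j(c,s).$$
The matrix $\pi$ is stochastic (§A.1). Draw a *signal* $s_n$ from $\pi(c(x_n),\cdot)$ and output
$$p_n(y)\propto f_n(y)\,W(y,s_n).\tag{2}$$

Every step, silent or not, ends in the same way.

6. Append $x_n$ to list $y_n$ and shuffle each list uniformly.

**Theorem 1** *For every $Q$, every game martingale $M$ and every $N$, the pool machine satisfies*
$$\mathbb E\Bigl[M_N\prod_{n\le N}\frac{f_n(y_n)}{\theta(y_n)}\Bigr]\le1+\alpha .$$
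*Here $N$ may also be a bounded stopping time determined by the forecasts and labels.*

Markov's inequality and (1) give the two main cases.

**Corollary 1** *Let $z>0$.*

*(a) If $f_n\equiv\theta$, then $C_N\le1+\alpha$ for all $N$, and $\mathbb P(\exists n:M_n\ge z)\le(1+\alpha)/z$.*

*(b) If $f$ is the KT forecaster, then for every $Q$ we have $C_N\le(1+\alpha)a_KN^{(K-1)/2}$ and*
$$\mathbb P\bigl(\exists n:M_n\ge z\,a_Kn^{(K-1)/2}\bigr)\le(1+\alpha)/z .$$

In case (a), every martingale tail bound for labels drawn from the forecasts therefore holds, with its failure probability multiplied by $1+\alpha$.

We turn to resolution. Let $\sigma$ be the smallest eigenvalue of $\mathbb E[\eta(x)\eta(x)^\top]$. For $K=2$ we have $\sigma=0$ exactly when the label is independent of the object. Let $\mathrm{err}(t)$ be the supremum, over sample sizes $j\ge t$, of $\mathbb E\|\hat\eta(x)-\eta(x)\|_1$ when the learner is trained on $j$ independent examples.

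**Theorem 2** *If $\sigma>0$, then for $n\ge2$ the pool machine satisfies*
$$\mathbb E\|p_n-\eta(x_n)\|_1\le D\bigl(\mathrm{err}(n/48)+n^{-1/(K+1)}\log n\bigr)+2\,\mathbb E\|f_n-\theta\|_1,$$
*where $D$ depends only on $K$, $\alpha$ and $\sigma$. If $\sigma=0$, then $p_n=f_n$ with probability $1-O(1/n)$.*

Histograms on a copy of $\mathbf X$ in $[0,1]$ have $\mathrm{err}(t)\to0$ for every $Q$ [8]. With this learner and $K=2$, both machines of Corollary 1 are consistent for every $Q$ to which they apply.

The next theorem shows that the price in Corollary 1(b) is optimal up to a constant factor. It also shows that at a bounded price the second term in Theorem 2 is optimal up to the logarithm, even for a learner that makes no error.

**Theorem 3** *(a) Every forecaster satisfies*
$$\sup_QC_N(F,Q)\ge\sum_{w\in\mathbf Y^N}\max_\theta\prod_{n\le N}\theta(w_n).$$

*(b) Let $\mathbf X$ be a closed cube, in the first $K-1$ coordinates, inside the interior of $\mathcal P(\mathbf Y)$ and centred at the uniform distribution. Under $Q$ let $x$ be uniform and $\eta(x)=x$. Suppose $C_N(F,Q')$ is bounded uniformly over all $N$ and all $Q'$ with uniformly distributed labels. Then, under $Q$,*
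$$\limsup_n\, n^{1/(K+1)}\,\mathbb E\|p_n-\eta(x_n)\|_1>0 .$$

Part (a) is Shtarkov's bound [4] in our setting. Its right-hand side has order $N^{(K-1)/2}$ [7].

**Remark** Multiprobabilities remove the need to know $\theta$. The signals do not depend on $f$. For each $\theta'$, apply (2) with the predictive rule of the mixture $(\theta'^{\infty}+\alpha\,\mathrm{KT})/(1+\alpha)$, and let $P_n$ be the set of resulting forecasts. By Theorem 1, the selection $\theta'=\theta$ has price at most $(1+\alpha)^2$.

By (1) and Pinsker's inequality, the posterior weight of $\theta'$ is $O(n^{(K-1)/2}e^{-(n-1)\|\theta'-\hat\theta\|_1^2/2})$, where $\hat\theta$ is the empirical label distribution. So all these rules are within $O(\sqrt{\log n/n})$ of $\hat\theta$. If $\theta$ is positive, $P_n$ therefore has diameter $O(\sqrt{\log n/n})$ almost surely.

## 4 Discussion of the pool machine

This section is informal. Formula (2) is Bayes' rule for a world in which labels come from $f$ and signals come from labels through $W$. A usual plug-in forecaster estimates the channel from labels to cells and suffers from the estimation error. The pool machine fixes $W$ first and then perturbs the signals so that $W$ becomes their true channel.

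If $A$ is the true matrix of cell probabilities and $E=A-\hat A$, then $A\sum_{j\ge0}(-RE)^j=\hat A$. Operation 5 estimates this series, using a separate block for each factor $E$. The slack $v$ keeps the result nonnegative. Related devices are Monte Carlo matrix inversion [9] and Bernoulli factories [10].

An unbiased correction is not enough by itself, since a test could learn the sampling error of the pool and bet on it. Venn's idea prevents this. Once the new object has joined the pool, it is exchangeable with the others that have its label. We show that its signal has almost exactly the distribution $W(y,\cdot)$ *given the enlarged pool*. The signal then says almost nothing about the pool, which can be used again at the next step. This is the mechanism behind the independence of errors in [2], applied to a signal that has to be chosen before the label is known.

## 5 Universal forecaster for any number of labels

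Call $Q$ *positive* if $\theta(y)>0$ for all $y$. Its *rank* $r$ is the dimension of the linear span of the measures $Q_y$. Equivalently, the affine hull of the essential range of $\eta$ has dimension $r-1$. The pool machine is consistent, given a suitable learner and $f$, when $r=1$ or $r=K$. The intermediate ranks are more expensive. Put
$$d(r):=K-1+(r-1)(K-r).$$

**Theorem 4** *(a) There is a forecaster that is consistent for every positive $Q$ and satisfies, for $N\ge2$,*
$$C_N(F,Q)\le D_Q\,N^{d(r)/2}(\log N)^{2(r-1)(K-r)},$$
*where $r$ is the rank of $Q$ and $D_Q$ does not depend on $N$.*

*(b) Let $1\le r\le K$ and $|\mathbf X|\ge r$. If $F$ is consistent for all positive $Q$ of rank $r$, then the supremum over these $Q$ of $\limsup_N\log C_N(F,Q)/\log N$ is at least $d(r)/2$.*

The maximum of $d(r)$ is $\lfloor(K+1)^2/4\rfloor-1$. For $|\mathbf X|\ge K$, the optimal exponent of a forecaster consistent for all positive $Q$ is therefore $1/2$ for two labels, $3/2$ for three, and $29/2$ for ten.

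The number $d(r)$ counts the parameters of a point $\theta$ together with an $(r-1)$-dimensional affine subspace through it. Garbling the objects cannot change $\theta$ or the linear relations among the $Q_y$, but it can hide everything else. The forecaster in (a) adds secret noise of known distribution to its channel. The noise drowns the estimation error, as in differential privacy [11], and so makes a Bayesian prior for the channel almost correct. Part (b) is in the spirit of Rissanen's bound [12]. It needs a separate argument, because Forecaster sees data that the test does not.

## 6 Comparisons

The closest work is [1] and its descendants [13–15]. Their guarantees concern set-valued forecasts, and either invariant tests or a single step averaged over the training data. Universally consistent conformal predictive distributions [16] are valid in the sense of having uniform probability integral transforms. That property does not restrict bets that depend on the forecast itself. Calibration of a fitted function conditionally on its training set [17] is a different goal, which we do not achieve.

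Without any assumption on the data, a randomized forecaster can be asymptotically calibrated [18] and can pass a test, or a countable family of tests, given in advance [19–21]. Here, as in [1], the forecaster comes first, and the test may depend on the true distribution. Recalibrating $m$ forecast values on-line has worst-case logarithmic-loss regret of order $m\log(N/m)$ [22, 23]. For binary i.i.d. examples, Corollary 1 bounds the logarithm of the price by $\frac12\log N+O(1)$ while the number of cells grows like $N^{1/3}$.

Our forecasters rely on private randomization, the constants in Theorem 2 are large, and Theorem 4(a) comes with no rate of convergence.

## Appendix: Proofs

### A.1 Three lemmas

**Lemma 1** *Draw at least $b$ objects for each label, with or without replacement, from populations with matrix $A$. The matrix of the sample is at $\rho$-distance more than $\delta$ from $A$ with probability at most*
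$$\beta:=2Kme^{-\lambda}\le\alpha/(50T^3).$$

*Proof.* Chernoff's bound holds for both kinds of sampling [24]. The Kullback–Leibler divergence between Bernoulli parameters $q'$ and $q$ is at least $(\sqrt{q'}-\sqrt q)^2$. Use $b\delta^2=\lambda$ and a union bound. ∎

Consider a non-silent epoch. If $\rho(B,\hat A)\le4\delta$, then $|B(y,s)-\hat A(y,s)|\le u(s)$. Hence $|(RE_j)(c,s)|\le v(s)/2$ and $\|RE_j\|\le1/4$, and so
$$|G_j(c,s)|\le4^{1-j}v(s)/2\qquad(j\ge1).\tag{3}$$
For $j\ge1$ the rows of $G_j$ sum to zero. Thus $\pi$ is stochastic for every pool, and $\pi(c,c)\ge1-\varepsilon$. Since $\|R\|\ge1$ and $b\le T$, we also have $W(y,s)\ge32\delta^2\ge32\lambda/T$.

**Lemma 2** *Take a pool with one object added to list $y$, and suppose its matrix is within $3\delta$ of $\hat A$. Shuffle the lists, remove the last object $x$ of list $y$, and compute $\pi$ from the rest. Then, for every $s$,*
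$$\mathbb E\,\pi(c(x),s)\le\Bigl(1+\frac{\alpha}{400T^2}\Bigr)W(y,s).$$

*Proof.* Let $e$ be the unit row vector of $c(x)$, and let a superscript $y$ denote row $y$. Since $\hat AR=I$, we have $\hat A^yG_j=-E_j^yG_{j-1}$.

The matrix $G_{j-1}$ depends only on the first $j-1$ blocks. Given those blocks, $x$ has the same distribution as each member of block $j$ of list $y$. Therefore
$$\mathbb E[(e-\hat A^y)G_{j-1}]=\mathbb E[(A_j-\hat A)^yG_{j-1}].$$
Writing $e=\hat A^y+(e-\hat A^y)$ and summing gives
$$\mathbb E\sum_{j=0}^\lambda eG_j=\hat A^y+\sum_{j=1}^\lambda\mathbb E\bigl[(A_j-\hat A-E_j)^yG_{j-1}\bigr]+\mathbb E[(e-\hat A^y)G_\lambda].$$

The $j$th integrand has entries of absolute value at most 2. It vanishes unless $\rho(A_j,\hat A)>4\delta$, which has probability at most $\beta$ by Lemma 1. By (3), the entries of the last term have absolute value at most $2\cdot4^{-\lambda}\le2\beta$. So $\mathbb E\pi(c(x),s)$ differs from $W(y,s)$ by at most $4\lambda\beta\le(\beta T/8)W(y,s)$. ∎

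**Lemma 3** *Let $A(y,c)=Q_y(c)$ and $\zeta:=\mathbb E\|\mathbb E[\eta(x)\mid c(x)]-\eta(x)\|_1$. Fix $f\in\mathcal P(\mathbf Y)$ and a positive stochastic matrix $W$. Suppose the signal $s$ equals $c(x)$ with probability at least $1-\varepsilon$, and $p(y)\propto f(y)W(y,s)$. Then*
$$\mathbb E\|p-\eta(x)\|_1\le\zeta+2\varepsilon+2\|f-\theta\|_1+2\|W-A\| .$$

*Proof.* Any two joint distributions $J,J'$ of $(c,y)$ satisfy
$$\sum_cJ(c)\|J(\cdot|c)-J'(\cdot|c)\|_1\le2\|J-J'\|_1 .$$
Take $J=\theta(y)A(y,c)$ and $J'=f(y)W(y,c)$, and bound the error by 2 when $s\ne c(x)$. ∎

### A.2 Proof of Theorem 1

Let $\mathbb P^f$ be the experiment in which $y_n$ is drawn from $f_n$ and then $x_n$ from $Q_{y_n}$, with $Q_y$ arbitrary if $\theta(y)=0$. Forecaster still sees $x_n$ before $y_n$. By a change of measure, the left-hand side in the theorem is at most $\mathbb E^fM_N$. A stopped game martingale is again a game martingale. It therefore suffices to prove $\mathbb E^fM_N\le1+\alpha$ for all $f$ and $M$, which we do by induction on $N$.

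The *record* $h$ of the first run consists of its training sets, pilots, signals and labels. It determines the forecasts and the lengths of the lists. Let $\Pi_h$ be the law of lists of those lengths with independent entries, those of list $y$ having distribution $Q_y$.

Define an *ideal* law $\mathbb I$ for the record as follows. At the start of an epoch the numbers of objects moved have the same law as in operation 1, but the objects themselves are drawn afresh from the $Q_y$. At each step $y_n$ is drawn from $f_n$. If the epoch is not silent, $s_n$ is then drawn from $W(y_n,\cdot)$. The run never ends. Under $\mathbb I$, the forecast $p_n$ is the conditional distribution of $y_n$ given the earlier record and the signal. Hence $M$ is a martingale under $\mathbb I$.

We claim that after each of operations 1 and 6,
$$\mathbb P^f(\text{record}\in dh,\ \text{pool}\in dB,\ \text{first run not ended})\le\gamma\,\mathbb I(dh)\,\Pi_h(dB).\tag{4}$$
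Here $\gamma$ is the product of the factors $1+\alpha/(400T^2)$ over the steps made so far, so $\gamma\le e^{\alpha/200}$.

Markov kernels preserve inequalities between measures. So it suffices to follow one operation, starting from the right-hand side of (4). Operation 1 and silent steps preserve its form exactly.

In a non-silent step with label $y$, the enlarged and shuffled pool $B'$ again has the product law. Given $B'$, the old pool and $x_n$ arise from a uniform shuffle of $B'$, as in Lemma 2. Adding one object changes a frequency by at most $1/L\le\delta^2$, and so moves the matrix by at most $\delta$ in $\rho$. Hence the check in operation 4 can have been passed only if the matrix of $B'$ is within $3\delta$ of $\hat A$. By Lemma 2, the probability given $B'$ of passing the check and drawing $s$ is at most $(1+\alpha/(400T^2))W(y,s)$. This proves (4).

Call the pilot *accurate* if $\rho(\hat A,A)\le\delta$, where $A(y,c)=Q_y(c)$. Under $\mathbb I$, given the earlier record, the training set and the counts, the pilot is inaccurate with probability at most $\beta$. If it is accurate, a pool with law $\Pi_h$ fails the check with probability at most $\beta$. By (4) and the martingale property, for $t$ in epoch $T$,
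$$\mathbb E^f[M_{t-1};\ \text{first run ends at step }t]\le2\gamma\beta\le\gamma\alpha/(25T^3).\tag{5}$$
These bounds sum over $t$ to at most $\alpha/18$.

A run cannot end at its first step, and the decision to end it does not use the current example. What follows is a fresh experiment of the same kind with fewer than $N$ steps. By (4), (5) and the induction hypothesis,
$$\mathbb E^fM_N\le e^{\alpha/200}+\frac{\alpha}{18}(1+\alpha)\le1+\alpha.\qquad∎$$

### A.3 Proof of Theorem 2

Constants in this proof depend on $K,\alpha,\sigma$. First consider epoch $T$ of a run with operation 4 disabled. Its training set and pilot are disjoint samples selected independently of the data. The pilot is therefore non-silent and inaccurate with probability at most $\beta$.

Let $\sigma>0$. Then $\theta(y)\ge\mathbb E\eta_y^2\ge\sigma$ for all $y$. The $T/2$ examples of the previous epoch all take part in operation 1. So, with probability $1-e^{-\Omega(T)}$, the training set has at least $T/12$ examples and $L\ge\sigma T/12$. On this event, for large $T$, we have $\delta^2=O(\lambda^2/T)$ and
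$$\kappa:=\sum_su(s)\le8\delta\sqrt{Km}+16\delta^2m=O(T^{-1/(K+1)}\log T).$$
The values of $\hat\eta$ within one cell differ by at most $2K/g$. Hence
$$\mathbb E\zeta\le2\,\mathrm{err}(T/12)+2K/g+e^{-\Omega(T)} .$$

Write $\eta_c=\mathbb E[\eta(x)\mid c(x)=c]$ and $\Sigma=\sum_cQ(c)\eta_c\eta_c^\top$. The smallest eigenvalue of $\Sigma$ is at least
$$\sigma-\mathbb E\|\eta-\eta_{c(x)}\|_2^2\ge\sigma-\zeta .$$
Suppose $\zeta\le\sigma/2$, which fails with probability at most $2\mathbb E\zeta/\sigma$. The matrix $R_0$ with rows $\eta_c^\top\Sigma^{-1}\mathrm{diag}(\theta)$, and zero rows for null cells, satisfies $AR_0=I$ and $\|R_0\|\le2/\sigma$.

With probability at least $1-\beta$ the pilot is accurate, and then $\|\hat A-A\|\le\kappa$. Once $\kappa\le\sigma/16$, the matrix $R_0(\hat AR_0)^{-1}$ is a right inverse of $\hat A$ with norm at most $4/\sigma$. So $\varepsilon\le8\kappa/\sigma$, the epoch is not silent, and $\|W-A\|\le3\varepsilon$.

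Define $\Delta:=\min(2,\zeta+8\varepsilon)$ for a non-silent epoch with an accurate pilot, and $\Delta:=2$ otherwise. By Lemma 3, the expected error at any step of the epoch, given the past, is at most $\Delta+2\|f_n-\theta\|_1$. We have shown that
$$\mathbb E\Delta=O\bigl(\mathrm{err}(T/12)+T^{-1/(K+1)}\log T\bigr).$$

Let $\sigma=0$. Either some label never occurs, and all epochs are silent, or the rows of $A$ are linearly dependent. A non-silent epoch with an accurate pilot would have $\|AR-I\|\le\varepsilon/2<1$, which is impossible for dependent rows. So the epoch is silent with probability at least $1-\beta$.

Now restore operation 4, and apply (5) with $M\equiv1$ and $f\equiv\theta$. The expected number of runs is at most $18/17$, and the expected total length of the runs that end is less than 1. With probability at least $1-2/n$, therefore, the run in force at step $n$ began after some step $j\le n/2$. It is then in an epoch $T>n/4$.

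The event that a run begins after step $j$ is independent of the data and random numbers used by that run. While the run lasts, it coincides with the run analysed above. Summing over $j$ multiplies the bounds on $\mathbb E\Delta$, and on the probability of a non-silent epoch, by at most $18/17$. Both assertions follow. ∎

### A.4 Proof of Theorem 3

(a) Let the object be constant. For $w\in\mathbf Y^N$, let $q(w)$ be the expectation of $\prod_np_n(w_n)$ when the labels are $w$. Then $\sum_wq(w)=1$. The martingale $\prod_n\mathbf 1\{y_n=w_n\}/p_n(w_n)$ has expectation at least $\prod_n\theta(w_n)/q(w)$, by Jensen's inequality. (If $p_n(w_n)=0$, the payoff on $w_n$ may be taken arbitrarily large.) Thus $q(w)\sup_QC_N\ge\max_\theta\prod_n\theta(w_n)$. Sum over $w$.

(b) Suppose the upper limit is zero. Fix $a>0$, and put $h=(a/N)^{1/(K+1)}$. Then $\sum_{n\le N}\mathbb E\|p_n-x_n\|_1=o(h^{-K})$. The space $\mathbf X$ contains $\Omega(h^{1-K})$ disjoint cubes of side $h$, so one of them, $B$, satisfies
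$$h\sum_{n\le N}\mathbb E\bigl[\|p_n-x_n\|_1;\ x_n\in B\text{ or }p_n\in B\bigr]=o(1).\tag{6}$$

Fix a nonzero smooth function $\phi$ with zero integral, supported inside the unit cube. Let $\psi(p)=h\,\phi((p-x_B)/h)(e_1-e_2)$, where $x_B$ is the corner of $B$ and the $e_y$ are the unit vectors. Define $Q'$ by keeping $x$ uniform and taking $\eta'(x)=x+\psi(x)$. Its labels are uniform.

Let $\ell(p,y)=\ln(1+\psi_y(p)/p_y)$ on $B$, and $\ell=0$ elsewhere. Then $M_N=\exp\sum_n\ell(p_n,y_n)$ is a game martingale. The likelihood ratio of $Q'$ to $Q$ is $\Xi=\exp\sum_n\ell(x_n,y_n)$.

The function $\ell$ is $O(h)$ and is $O(1)$-Lipschitz in $p$. Since $\sum_y\psi_y=0$, the function $k(p)=\sum_yp_y\ell(p,y)$ is $O(h)$-Lipschitz. Under $Q$, the conditional mean of $\ell(p,y)-\ell(x,y)$ given $p$ and $x$ is
$$\langle x-p,\ell(p,\cdot)\rangle+k(p)-k(x).$$
So this mean and the conditional second moment are both $O(h\|p-x\|_1)$, and both vanish unless $x$ or $p$ lies in $B$. By (6), $M_N/\Xi\to1$ in $Q$-probability.

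The $\chi^2$ and squared Hellinger distances between $Q'$ and $Q$ both have order $h^{K+1}=a/N$. Hence $\mathbb E\,\Xi^2\le e^{c_1a}$ and $\mathbb E\sqrt\Xi\le e^{-c_2a}$, with $c_1,c_2>0$ independent of $a$. By the first bound and the Cauchy–Schwarz inequality, $M_N/\Xi\to1$ in $Q'$-probability too. By the second, $\Xi\le e^{c_2a}$ has $Q'$-probability at most $e^{-c_2a/2}$. Therefore
$$\liminf_NC_N(F,Q')\ge e^{c_2a}(1-e^{-c_2a/2}),$$
where $Q'$ depends on $N$. For large $a$ this contradicts the assumption. ∎

### A.5 Proof of Theorem 4(a)

**Signals.** Embed $\mathbf X$ in $[0,1]$, and let $f$ be the KT forecaster. Epoch $k\ge1$ now consists of steps $T,\dots,2T-1$, where $T=2^k$, and $p_1=f_1$. The cells are the $m$ dyadic intervals of length $1/m$, where $m$ is the largest power of 2 not exceeding $k$. Put $\varepsilon=1/k$.

Each step of epoch $k$ is independently *reserved* with probability $1/k$. Epoch $k$ is *active* if $k\ge k_0(K)$, a large constant, and every label occurs at least $T^{0.9}$ times in the reserved steps of epoch $k-1$. At reserved steps and in inactive epochs, output $f_n$.

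In an active epoch, let $\hat A$ be the matrix of the examples reserved in the previous epoch, and put $\hat W=\varepsilon/m+(1-\varepsilon)\hat A$. Scalars are added entrywise. Consider the sets $S\subseteq\mathbf Y$ for which the submatrix $\hat A_S$ of rows in $S$ has a right inverse $R$ with $\|R\|\le k$. Singletons always qualify. Choose the lexicographically first among the largest such sets, together with an $R$.

Let $\mathcal Z(\tau)$ be the set of $|S|\times m$ matrices with zero row sums whose first $m-1$ columns have entries in $[-\tau,\tau]$. Draw $Z$ secretly and uniformly from $\mathcal Z(T^{-0.2})$, and put
$$\pi=\varepsilon/m+(1-\varepsilon)I+RZ .$$
The entries of $RZ$ have absolute value at most $k^2T^{-0.2}\le\varepsilon/(8m)$, so $\pi$ is stochastic. At each unreserved step draw $s_n$ from $\pi(c(x_n),\cdot)$.

**Forecasts.** The *record* consists of the reservations, the matrices $\hat A$, the signals and the labels. Forecaster uses the following Bayesian model, in which the reservations and the matrices $\hat A$ are side information.

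The labels follow $f$. Independently, a nonempty set $S'\subseteq\mathbf Y$ is drawn uniformly, once and for all. So is a $K\times|S'|$ matrix $\Lambda$ with unit row sums and $\Lambda_{S'}=I$, whose free entries have a positive continuous density. Each active epoch then receives a channel $W$:

- With probability $2^{-k^2}$ the channel is *wild*: its rows are independent and uniform on the simplex.
- Otherwise, draw $Z'$ uniformly from $\mathcal Z(T^{-0.2}+T^{-0.3})$. Put $W=\Lambda(\hat W_S+Z')$ if $S'=S$ and this matrix is entrywise within $\varepsilon/(2m)$ of $\hat W$. If not, put $W=\hat W$.

In the model, $s_n$ is drawn from $W(y_n,\cdot)$. Forecaster outputs the model's conditional distribution of $y_n$, namely $p_n(y)\propto f_n(y)\bar W(y,s_n)$. Here $\bar W$ is the posterior mean of $W$ given the earlier record.

**Good epochs.** Fix a positive $Q$ of rank $r$, and let $A(y,c)=Q_y(c)$. Call an active epoch *good* if $k\ge k_Q$, a large constant, and $|\hat A-A|\le T^{-0.4}$ entrywise. Otherwise call it *bad*. Reserved objects are not used before the next epoch. So, given the earlier record, an active epoch with $k\ge k_Q$ is bad with probability at most $2Kk\exp(-2T^{0.1})$.

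For large $k$ the rows of $A$ satisfy exactly the linear relations of the $Q_y$. An independent set of rows has a right inverse whose norm stays bounded as the partition is refined. A dependent set cannot qualify in a good epoch, since then $\|A_SR-I\|\le k^2T^{-0.4}<1$. Hence in all good epochs $S$ is the same set $S_Q$ of size $r$, and $A=\Lambda_QA_S$ for a fixed $\Lambda_Q$.

Put $E=A_S-\hat A_S$. The true channel is
$$A\pi=\Lambda_Q(\hat W_S+Z'),\qquad Z'=(1-\varepsilon)E+(I+ER)Z .$$
It is entrywise within $\varepsilon/(4m)$ of $\hat W$. This $Z'$ is uniform on a subset of $\mathcal Z(T^{-0.2}+T^{-0.3})$. Its density with respect to the model's law of $Z'$ is at most
$$(1+T^{-0.1})^{r(m-1)}\,|\det(I+ER)|^{1-m}\le1+T^{-0.05}.\tag{7}$$

**Price.** We compare the true and model probabilities of all signals up to step $N$, given the labels and the side information.

In a bad epoch, the likelihood of any channel is at most $(T+1)^{Km}$ times the average likelihood of a wild one. So this epoch costs a factor of at most $B_k:=2^{k^2}(T+1)^{Km}$.

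For the good epochs, fix values of $Z'$ in their true supports. Let $H$ be a perturbation of $\Lambda_Q$ whose $(r-1)(K-r)$ free entries have absolute value at most
$$h=1/\bigl(8K\sqrt N\log_2^2N\bigr).$$
Replacing $\Lambda_Q$ by $\Lambda_Q\pm H$ changes each entry of each channel by at most $\varepsilon/(4m\sqrt N)$. The channels thus stay within $\varepsilon/(2m)$ of $\hat W$, and their entries change by a relative amount of at most $1/(2\sqrt N)$. The two changes are opposite. So the product of the two likelihoods is at least $(1-1/(4N))^N\ge3/4$ times the square of the likelihood at $\Lambda_Q$, and their mean is at least half that likelihood.

Integrate over $H$ and the $Z'$, and use (7). The products of the factors $1+T^{-0.05}$ and $(1-2^{-k^2})^{-1}$ converge. The ratio of true to model probabilities of the signals is therefore
$$O\Bigl(h^{-(r-1)(K-r)}\prod_{k\text{ bad}}B_k\Bigr).$$
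By (1), the labels contribute a further factor $O(N^{(K-1)/2})$.

Complete the model to a law $\mathbb I$ for the record. Give the reservations their true law. Give each $\hat A$ its true conditional law, reweighted by $B_k$ when the epoch is bad and then normalized. The normalizing constants have a bounded product, because $B_k=e^{O(k^2)}$. Thus, for records up to step $N$,
$$\mathbb P\le D_Q\,N^{d(r)/2}(\log N)^{2(r-1)(K-r)}\,\mathbb I .\tag{8}$$
Under $\mathbb I$ each label has conditional distribution $p_n$, so $\mathbb E_{\mathbb I}M_N=1$. This gives the bound on the price.

**Consistency.** With probability tending to 1, step $n$ is unreserved and lies in a good epoch. The posterior probability that its channel is wild has $\mathbb I$-mean at most $2^{-k^2}$, so by (8) it tends to 0 in probability. All other channels are within $\varepsilon/2$ of $\hat W$ in norm. Hence $\|\bar W-A\|\to0$ in probability. Also $\pi(c,c)\ge1-\varepsilon$ and $f_n\to\theta$, and $\zeta\to0$ by the martingale convergence theorem. Lemma 3 completes the proof. ∎

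### A.6 Proof of Theorem 4(b)

We use the following standard consequence of the Bernstein–von Mises theorem and Anderson's lemma [25, Theorem 10.1 and Lemma 8.5].

*Let a smooth identifiable family of positive distributions on a finite set be indexed by $z$ in a bounded open subset of $\mathbb R^j$. Suppose its Fisher information is positive definite and at most $J$ times the identity, and $z$ has a positive continuous prior density. Then any randomized estimators from $n$ observations satisfy*
$$\liminf_n\mathbb E\min(n|\hat z-z|^2,B^2)\ge\mathbb E\min(|\mathcal N_j|^2/J,B^2),\tag{9}$$
*where $\mathcal N_j$ is standard Gaussian in $\mathbb R^j$ and $|\cdot|$ is the Euclidean norm.*

The right-hand side tends to $j/J$ as $B\to\infty$. Fix a large $B$ and a small $\xi>0$. Constants in $O(\xi)$ depend only on $K$.

**The family.** Use $r$ objects. Split the space of vectors in $\mathbb R^{\mathbf Y}$ with zero sum into orthogonal subspaces $U$ and $V$ of dimensions $r-1$ and $K-r$. Let $P_U,P_V$ be the projections, and let $u$ be the uniform distribution on $\mathbf Y$. Start from a distribution with uniform $x$ whose $r$ vectors $\eta(x)$ are affinely independent, lie in $u+U$, and are within $\xi$ of $u$.

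Take a ball $\mathcal O$ of joint distributions around it, so small that every $Q\in\mathcal O$ has these properties:

- it is positive and has rank $r$;
- $Q(x)=(1+O(\xi))/r$ and $|\eta(x)-u|\le2\xi$ for each $x$;
- the affine hull $\mathcal A$ of the $\eta(x)$ is the graph over $u+U$ of an affine map into $V$ with slope at most $\xi$.

**The test.** For $Q\in\mathcal O$, let $v_n$ be the vector from $p_n$ to the nearest point of $\mathcal A$, and let
$$w_n=P_U\bigl(\theta-\mathbb E[p_n\mid y_1,\dots,y_{n-1}]\bigr).$$
Let $\bar v_n,\bar w_n$ be these vectors shortened, if necessary, to length $B/\sqrt n$. Put
$$g_n=K(\bar v_n+\bar w_n),\qquad \Phi_n(Q)=\mathbb E(|\bar v_n|^2+|\bar w_n|^2).$$
From a sufficiently late step on, let $M$ multiply its capital by $1+\langle g_n,e_{y_n}-p_n\rangle$. This is a game martingale.

Since $\eta(x_n)\in\mathcal A$,
$$\mathbb E\langle g_n,e_{y_n}-p_n\rangle=K\,\mathbb E\bigl(\langle\bar v_n,v_n\rangle+\langle\bar w_n,w_n\rangle\bigr)\ge K\Phi_n .$$
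Given the past, $x_n$ and $p_n$, the second moment is at most $(1/K+2\xi+|\eta(x_n)-p_n|^2)|g_n|^2$. The vectors $v_n$ and $w_n$ are orthogonal up to an angle $O(\xi)$, and $|g_n|^2=O(1/n)$. By consistency, the unconditional second moment is therefore at most $K(1+O(\xi))\Phi_n+o(1/n)$. Expanding the logarithm and applying Jensen's inequality gives
$$\ln C_N\ge\mathbb E\ln M_N\ge\frac K2(1-O(\xi))\sum_{n\le N}\Phi_n-o(\ln N).\tag{10}$$

We now average $\Phi_n$ over a uniformly distributed $Q\in\mathcal O$. For each of its two terms we apply (9) on slices of $\mathcal O$, followed by Fatou's lemma.

**The term $\bar v_n$.** Fix an object $x$, and let only $z=P_V\eta(x)$ vary. The Fisher information is at most $(1+O(\xi))K/r$.

Let $p$ be the forecast issued when $x_n=x$. Let $b_{x'}$ be the barycentric coordinates of $P_Up$ with respect to the points $P_U\eta(x')$. These points do not depend on $z$, and consistency gives $b_x\to1$ in probability. The displacement of $p$ from $\mathcal A$ in the direction of $V$ is
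$$P_Vp-\sum_{x'}b_{x'}P_V\eta(x')=b_x(\hat z-z).$$
This equation defines an estimator $\hat z$ whenever $b_x\neq0$; otherwise put $\hat z=0$. The length of the displacement is at most $(1+\xi)|v_n|$. By (9), the lower limit of the average of $n\,\mathbb E|\bar v_n|^2$ is at least $r(K-r)/K$, up to an error that vanishes as $\xi\to0$ and $B\to\infty$.

**The term $\bar w_n$.** Fix all the $Q_y$ and $P_V\theta$, and let $z=P_U\theta$ vary. The Fisher information of a label is at most $(1+O(\xi))K$. We have
$$\mathbb E[p_n\mid y_1,\dots,y_{n-1}]=\sum_y\theta(y)q_y,\qquad q_y:=\mathbb E[p_n\mid y_1,\dots,y_{n-1},y_n=y].$$
The vectors $q_y$ do not depend on $z$. They differ from each other by $O(\xi)$, because the $Q_y$ do in total variation.

So $w_n$ is an affine function of $z$ whose linear part is within $O(\xi)$ of the identity. Its zero $\hat z$ is an estimator based on the labels, and $|w_n|\ge(1-O(\xi))|\hat z-z|$. By (9), the lower limit of the average of $n\,\mathbb E|\bar w_n|^2$ is at least $(r-1)/K$, up to an error of the same kind.

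The two contributions add up to $d(r)/K$. Since $n\Phi_n\le2B^2$, the reverse Fatou lemma yields a $Q\in\mathcal O$ for which $\limsup_N\sum_{n\le N}\Phi_n(Q)/\ln N$ is at least $d(r)/K$, up to these errors. Substitute into (10), and let $\xi\to0$ and $B\to\infty$. ∎
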